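# Latent Semantic Indexing: How Long Must the Documents Be?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Papadimitriou, Raghavan, Tamaki and Vempala argued that latent semantic indexing (LSI) separates the topics of a pure $\epsilon$-separable corpus, provided that the documents are long enough. We determine how long they must be, in the limit of a large corpus. For $\epsilon\le\delta\le1/10$ we construct a model with $k$ topics on which LSI needs documents of length $\Omega(\epsilon^{3/2}k/\delta)$ to be $\delta$-skewed, even if a small multiple of an $\epsilon^{3/2}$ fraction of each topic may be discarded. The bound holds for all term weights, all ranks, and all topic weights within a factor $k$ of one another. A different linear index succeeds at a length independent of $k$. We also show that the bound is tight for small $\epsilon$, $\delta\ge6\epsilon$ and large $k$: weights chosen with knowledge of the model attain it on every pure $\epsilon$-separable model.

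## 1 Introduction

A document collection can grow in two very different ways. It can acquire more documents on more subjects, which happens all the time, or its documents can become longer, which hardly happens at all. When a retrieval method comes with a guarantee for sufficiently long documents, it therefore matters whether the required length grows with the number of subjects.

We study this question for *latent semantic indexing* [8], which projects documents on the leading singular vectors of the term-document matrix. Papadimitriou, Raghavan, Tamaki and Vempala [13] analyzed LSI in a model with $k$ topics, each placing all but $\epsilon$ of its probability on terms of its own. They call an index *$\delta$-skewed* if documents on the same topic have cosine at least $1-\delta$ and documents on different topics have cosine at most $\delta$. Their Theorem 3, with the remark that follows it, gives skew $O(\epsilon)$ for long documents. The length is left unspecified.

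### Weighting and document length

It is easy to defeat LSI on raw counts, for instance with a few frequent terms shared by all topics. Such examples say little, because in practice the matrix is reweighted before it is decomposed [9]. To find the limits of the method we must let it choose its weights and its rank.

In Section 4 we show that no such choice helps much. Our example has many narrow topics and one broad topic that overlaps slightly with each of them. On this example LSI needs documents of length $\Omega(\epsilon^{3/2}k/\delta)$. The term weights and the rank are arbitrary, and whole topics may be reweighted by factors of up to $k$. No gap between singular values is assumed. The obstruction is present in an infinite corpus, so collecting more documents does not remove it.

In Section 5 we construct, for every model with small $\epsilon$, weights with which LSI is $\delta$-skewed for any $\delta\ge6\epsilon$ at this length, plus a term polylogarithmic in $k$. Thus, when there are many topics and almost all documents must be indexed correctly, *the skew $O(\epsilon)$ of [13] is attainable in the worst case exactly when documents have length of order $\sqrt\epsilon\,k$ or more.*

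The perturbation analysis of [13] was extended by Azar et al. [3]. Ando and Lee [1] related the quality of LSI to the uniformity of the topic distribution, and proposed rescaling documents to correct for it. Later work uses the SVD, after thresholding or frequency normalization, as one step in estimating the topics [4, 11]; see [7] for recent results on variable document lengths. That line of work concerns recovery of the model, rather than angles between projected documents.

Closest in spirit is the work of Kleinberg and Sandler [12]. They observed that spectral methods depend on an $\ell_2$ notion of independence between topics, whereas a suitable linear estimator needs only an $\ell_1$ notion. Arora et al. [2] developed this idea for short documents. Proposition 1 below is an elementary instance of it. We know of no earlier lower bound on document length that holds for LSI under all term weightings.

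## 2 LSI background

A document is a vector $x\in\mathbb{R}^n$ of term counts. Given *term weights* $w_t\ge0$, let $W=\mathrm{diag}(w_t)$. The weighted term-document matrix $A$ has one column for each document, equal to a positive multiple of $Wx$. Rank-$r$ LSI represents $x$ by $\Pi Wx$, where $\Pi$ is the orthogonal projector on $r$ leading eigenvectors of $AA^T$. The column multipliers affect the cosines only through $\Pi$.

We allow the multiplier of a column to depend on its topic. If topic $i$ has $m_i$ documents, we write its multiplier as $\sqrt{c_i/m_i}$ and call $c_i$ the *topic weight*. When columns are not rescaled, $c_i$ is proportional to the frequency of the topic. We call positive topic weights *admissible* if
$$\max_i c_i\le k\min_i c_i.$$

Throughout, $|\cdot|$ is the Euclidean norm, $e_t$ is the unit vector of term $t$, and $P_Y$ is the orthogonal projector on a subspace $Y$.

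## 3 The corpus model

We use the pure, style-free model of [13]. There are $k\ge2$ *topics* $p_i$, each a probability distribution on the terms. A document on topic $i$ consists of $\ell\ge2$ independent draws from $p_i$. The model is *$\epsilon$-separable* if there are disjoint *primary sets* $U_i$ with $p_i(U_i)\ge1-\epsilon$.

A document on topic $i$ has $\mathbf E[xx^T]=\ell\,\mathrm{diag}(p_i)+\ell(\ell-1)p_ip_i^T$. As all $m_i$ grow, $AA^T/(\ell(\ell-1))$ therefore tends to
$$N=\sum_i c_i\,W\Big(\frac{\mathrm{diag}(p_i)}{\ell-1}+p_ip_i^T\Big)W. \tag{1}$$
An *LSI index* for the model is a map $x\mapsto\Pi Wx$, where the topic weights are admissible and $\Pi$ projects on any number of leading eigenvectors of $N$. Ties between eigenvalues may be broken in any way. We return to finite corpora at the end of Section 4.

Every possible document eventually appears in a large corpus, including those made entirely of off-topic terms, so a few exceptions must be allowed. An index is *$(\delta,\xi)$-skewed* if each topic has a set of *retained* documents, of probability at least $1-\xi$ under that topic, such that:

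- retained documents have nonzero vectors;
- two documents retained for the same topic have cosine at least $1-\delta$;
- two documents retained for different topics have cosine at most $\delta$.

Short documents carry enough information for this, however many topics there are.

**Proposition 1** *Let $6\epsilon\le\delta\le1/10$. In an $\epsilon$-separable model, the linear map $x\mapsto\big(\sum_{t\in U_i}x_t\big)_{i}$ is $(\delta,\xi)$-skewed whenever $\ell\ge18\ln(1/\xi)/\delta$.*

*Proof.* Retain a document if at most a fraction $\rho=\delta/3$ of its words lie outside its primary set. By the Chernoff bound this fails with probability at most $e^{-\delta\ell/18}$. Retained documents have cosine at least $(1-\rho)^2\ge1-\delta$ within a topic, and at most $2\rho/(1-\rho)^2\le\delta$ across topics. □

## 4 A lower bound on document length

The results of [13] assume that no term has probability more than a small constant $\tau$, and our example respects this. Let $k=2s+1$, $h=\lceil1/\tau\rceil$, $b=3h$ and $0<\epsilon\le1/10$. Constants in $O(\cdot)$ in this section and in the appendix depend only on $\tau$.

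The terms form $s$ *blocks*. Block $j$ consists of three groups $E_j,E_j',F_j$ of $h$ terms each. For a group $G$, let $q_G$ be the distribution with mass $1-\epsilon$ on $G$ and mass $\epsilon/2$ on each of the other two groups of its block, uniform within groups. The topics are the $2s$ *narrow* topics $q_{E_j},q_{E'_j}$ and the *broad* topic
$$p_0=\frac1s\sum_{j=1}^s q_{F_j}.$$
This model is $\epsilon$-separable, and all term probabilities are at most $\tau$.

The intuition is as follows. Suppose that the squared weight of the $F$-terms is $\chi$ times that of the others, where $1\le\chi\le\epsilon^{-2}$. To represent the narrow topics of block $j$, LSI keeps a direction that is tilted toward $F_j$ by about $\epsilon\sqrt\chi$. The $F$-terms of a broad document then put a fraction $\epsilon^2\chi$ of its squared length into directions private to their blocks. Its occasional $E$-terms contribute a further $\epsilon/\chi$. The sum is at least $2\epsilon^{3/2}$, whereas a direction common to all broad documents captures only about $\ell/s$.

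To make this rigorous we must handle weights that vary arbitrarily from term to term, and a rank that may cut through a cluster of eigenvalues. Fix a $(\delta,\xi)$-skewed LSI index with $\delta\le1/10$ and $\xi<1$.

We restrict all vectors and matrices to the terms of positive weight, on which $N$ is positive definite. This changes no document vector. Every block has such a term, since its narrow topics have retained documents. Scaling the $c_i$, we may assume that the eigenvalues of $N$ are at least $1$ on the range of $\Pi$ and at most $1$ on its kernel. Write
$$N=B+aa^T,\qquad a=\sqrt{c_0}\,Wp_0.$$
The matrix $B$ is block diagonal, and its blocks $B_j$ are positive definite with positive entries. Let $y_j$ be the positive unit leading eigenvector of $B_j$. For a term $t$ of block $j$, write $y(t)$ for the corresponding entry of $y_j$, with $y(t)=0$ if $w_t=0$. Put
$$g=\frac{\epsilon^2}{32h^2},\qquad \beta=\frac{\epsilon^{3/2}}{4b^4}.$$
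Call block $j$ *high* if the largest eigenvalue of $B_j$ is at least $1+g$, and *low* otherwise.

We need three lemmas, whose proofs are in the appendix. The first holds because a low block can rarely tell its two narrow topics apart.

**Lemma 1** *There are $O(\log^b(1/\epsilon))$ low blocks.*

The second says that the LSI space nearly contains the vectors $y_j$ of the high blocks, apart from a few directions.

**Lemma 2** *Let $H$ be the span of the $y_j$ over the high blocks. There is a subspace of $H$, of codimension $O(\log^2(1/\epsilon))$, on which $|(I-\Pi)y|^2\le(\beta/8)|y|^2$.*

The third is the trade-off between $\epsilon^2\chi$ and $\epsilon/\chi$.

**Lemma 3** *Fix a block and a number $S'\ge0$. Let $\mu_t=p_0(t)w_t^2/(w_t^2+S')$, with $\mu_t=0$ if $w_t=0$. Then, summing over the block,*
$$\sum_t\mu_t\,y(t)^2\ge\beta\sum_t\mu_t.$$

**Theorem 1** *For every $\tau>0$ there is $\gamma>0$ with the following property. Let $k\ge3$ be odd, $0<\epsilon\le\delta\le1/10$ and $\xi\le\gamma\epsilon^{3/2}$. If some LSI index for the model above is $(\delta,\xi)$-skewed, then*
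$$\ell\ge\gamma\,\epsilon^{3/2}k/\delta.$$

*Proof.* Take $\gamma$ small enough that $\xi\le\beta/800$. Let $v$ be the unit vector in the direction of the image of some retained broad document, and let $\Phi=\Pi-vv^T$. This is an orthogonal projector. Since $(1-\delta)^{-2}-1\le3\delta$, every retained broad document, with $z=Wx$, satisfies
$$|\Phi z|^2\le3\delta\,(v\cdot z)^2. \tag{2}$$

*Good blocks.* Let $Y$ be the intersection of $v^\perp$ with the subspace of Lemma 2, and let $Z$ be the orthogonal complement of $Y$ in $H$. Call block $j$ *good* if it is high and $|P_Zy_j|\le1/2$. The $y_j$ are orthonormal, so at most $4\dim Z$ high blocks are not good. By Lemmas 1 and 2, the number $M$ of blocks that are not good is $O(\log^b(1/\epsilon))$.

Suppose that $\ell(2M+1)\ge s/4$. Since $\sqrt\epsilon\log^b(1/\epsilon)=O(1)$, we get $\ell=\Omega(\sqrt\epsilon\,k)$. This proves the theorem, because $\delta\ge\epsilon$. We therefore assume that $\ell(2M+1)<s/4$.

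For a unit vector $y\in Y$ and any $\zeta$ we have $y\cdot\Phi\zeta=y\cdot\zeta-((I-\Pi)y)\cdot\zeta$. Hence $|P_Y\zeta|\le|\Phi\zeta|+\sqrt{\beta/8}\,|\zeta|$, and
$$|\Phi\zeta|^2\ge\tfrac12|P_Y\zeta|^2-\tfrac\beta8|\zeta|^2.$$
Take $\zeta=w_te_t-w_{t'}e_{t'}$, with $t,t'$ in distinct good blocks $j,j'$. Then $P_H\zeta=w_ty(t)y_j-w_{t'}y(t')y_{j'}$, and at most half the squared length of this vector lies in $Z$. Thus
$$|\Phi\zeta|^2\ge w_t^2\Big(\frac{y(t)^2}4-\frac\beta8\Big)+w_{t'}^2\Big(\frac{y(t')^2}4-\frac\beta8\Big). \tag{3}$$

*Two random documents.* Draw independent broad documents with words $t_1,\dots,t_\ell$ and $t_1',\dots,t_\ell'$, and let $z,z'$ be their weighted vectors. Define
$$S=\sum_{l}\big(w_{t_l}^2+w_{t'_l}^2\big),\qquad \Delta_l=\Phi\big(w_{t_l}e_{t_l}-w_{t'_l}e_{t'_l}\big),\qquad V=\frac1S\sum_l|\Delta_l|^2.$$
Ratios are read as $0$ when $S=0$, an event of probability at most $\xi$. Note that $0\le V\le1$.

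Let $I_l$ indicate that $t_l$ and $t'_l$ lie in distinct good blocks. Condition on the block of $t_l$ and on the other $2\ell-1$ words. This fixes $I_l$, so Lemma 3 gives
$$\mathbf E\big[I_l\,w_{t_l}^2y(t_l)^2/S\big]\ge\beta\,\mathbf E\big[I_l\,w_{t_l}^2/S\big].$$
The same holds for $t'_l$. Each block has probability $1/s$ under $p_0$, so all the $I_l$ equal $1$ with probability at least $1-\ell(2M+1)/s\ge3/4$. By (3),
$$\mathbf E V\ge\frac\beta8\,\mathbf E\Big[\frac1S\sum_lI_l\big(w_{t_l}^2+w_{t'_l}^2\big)\Big]\ge\frac\beta8\Big(\frac34-\xi\Big)\ge\frac\beta{16}.$$

Now condition on the unordered pairs $\{t_l,t'_l\}$. This fixes $S$ and $V$, and $X=\Phi(z-z')=\sum_l\Delta_l$ becomes a sum of fixed vectors with independent random signs. Conditionally, $\mathbf E|X|^2=SV$ and $\mathbf E|X|^4\le3(SV)^2$. By the Paley–Zygmund inequality, $|X|^2\ge SV/2$ with conditional probability at least $1/12$. Let $\mathcal A$ be the event that this inequality holds and both documents are retained. Then
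$$\mathbf E[V1_{\mathcal A}]\ge\frac\beta{192}-2\xi\ge\frac\beta{400}. \tag{4}$$

On the other hand, Cauchy–Schwarz gives $(v\cdot z)^2\le S\sum_lv(t_l)^2$, and likewise for $z'$. On $\mathcal A$ we therefore have, by (2),
$$V\le\frac{4\big(|\Phi z|^2+|\Phi z'|^2\big)}S\le12\delta\sum_l\big(v(t_l)^2+v(t'_l)^2\big).$$
Since $|v|=1$ and $p_0(t)\le1/s$, the right side has expectation at most $24\delta\ell/s$. With (4) this yields $\ell\ge\beta s/(9600\,\delta)$. □

A more accurate estimate of the span of the topics would not help. The same bound holds for any orthogonal projector $\Pi$ whose range contains all the vectors $Wp_i$. To see this, take $y_j=Wq_{E_j}/|Wq_{E_j}|$ and call every block high. Lemmas 1 and 2 are then trivial, and the proof of Lemma 3 applies with $\lambda-d_t$ replaced by a constant.

### Finite corpora

In practice the weights are computed from the corpus. The lower bound extends to this case as long as the nonzero term weights stay in a fixed range.

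**Corollary 1** *In the setting of Theorem 1, fix $\ell<\gamma\epsilon^{3/2}k/\delta$, positive topic frequencies, and any $\Lambda\ge1$. Almost surely the following holds for all sufficiently large corpora. No term weights in $\{0\}\cup[1,\Lambda]$, admissible topic weights and rank make LSI on the corpus $\delta$-skewed, even if a fraction $\xi$ of the documents of each topic is ignored.*

*Proof.* There are finitely many possible documents, and their empirical distribution within each topic converges almost surely. Suppose that LSI succeeds for infinitely many corpus sizes. Normalize the $c_i$ to lie in $[1,k]$. Pass to a subsequence on which the weights and projectors converge and the sets of retained count vectors are constant. The limit is an LSI index for the model, and each retained set has probability at least $1-\xi$.

On the terms of positive weight, $N$ has positive entries. Its leading eigenvector is therefore unique and positive, and lies in the range of $\Pi$. So retained documents have nonzero limiting vectors, and the cosine inequalities pass to the limit. This contradicts Theorem 1. □

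## 5 Weights that attain the bound

We now show that no model is substantially worse than our example. We weight terms by the inverse square root of their frequency, as in correspondence analysis and in [11], but we first rebalance the topics and delete ambiguous terms.

A topic whose primary terms are used by many other topics needs a large weight. That weight in turn makes it intrude more on the others. The following lemma resolves this circularity by a damped iteration of the kind used in PageRank. Let $P_{ij}=p_i(U_j)$ for $i\ne j$, and let $P_{ii}=0$.

**Lemma 4** *For an $\epsilon$-separable model with $0<\epsilon\le1/4$, there are weights $1\le c_i\le1+2\sqrt\epsilon\,k$ such that, for all $i$ and $j$,*
$$\sum_{i'}c_{i'}P_{i'j}\le\sqrt\epsilon\,c_j\qquad\text{and}\qquad c_iP_{ij}\le2\epsilon\,c_j.$$

The proof is in the appendix. We also use a standard consequence of Talagrand's inequality [6]. Let $\nu$ be the average of $\ell$ independent copies of a random vector with mean zero, norm at most $R$, and variance at most $1$ in every direction. For $L\ge1$, with probability at least $1-e^{-L}$,
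$$|\nu|\le2\,\mathbf E|\nu|+C_0\big(\sqrt{L/\ell}+RL/\ell\big), \tag{5}$$
where $C_0$ is an absolute constant.

**Theorem 2** *There is an absolute constant $C$ with the following property. Let $0<\epsilon\le1/1600$, $6\epsilon\le\delta\le1/10$ and $0<\xi<1$. Every pure $\epsilon$-separable model with $k$ topics has a $(\delta,\xi)$-skewed LSI index of rank $k$, provided that*
$$\ell\ge\frac C\delta\Big(\epsilon^{3/2}k+\frac{\ln^2(3k/\xi)}\epsilon\Big).$$

*Proof.* Take the $c_i$ of Lemma 4, which are admissible, and let $D(t)=\sum_ic_ip_i(t)$. *Keep* a term $t\in U_i$ if $p_i(t)>0$ and
$$\sum_{j\ne i}c_jp_j(t)\le4\sqrt\epsilon\,c_ip_i(t).$$
Keep no other terms. By the first inequality of Lemma 4, the terms of $U_i$ that are not kept have $p_i$-mass at most $1/4$. For kept terms put $w_t=D(t)^{-1/2}$ and $r_j(t)=c_jp_j(t)/D(t)$. For the other terms put $w_t=r_j(t)=0$.

*The LSI space.* Let $a_i=\sqrt{c_i}\,Wp_i$. On the kept terms, (1) becomes
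$$N=\frac I{\ell-1}+\sum_ia_ia_i^T.$$
The Gram matrix $G$ of the $a_i$ has entries $G_{ij}=\sqrt{c_i/c_j}\,T_{ij}$, where $T_{ij}=\sum_tp_i(t)r_j(t)$. Thus $G$ is similar to $T$. We have
$$1\ge T_{ii}\ge\frac{3/4-\epsilon}{1+4\sqrt\epsilon}\ge\frac23,\qquad \sum_{j\ne i}T_{ij}\le4\sqrt\epsilon+\epsilon\le\frac16.$$
By Gershgorin's theorem all eigenvalues of $G$ are at least $1/2$. Hence the rank-$k$ projector $\Pi$ is exactly the projector on the span of the $a_i$, and $2/3\le|a_i|^2\le1$.

Let $i\ne j$ with $c_i\le c_j$. Using $c_ic_jp_ip_j/D\le\min(c_ip_i,c_jp_j)$, and summing separately over $U_i$ and its complement, we get
$$\sqrt{c_ic_j}\,G_{ij}\le c_jP_{ji}+\epsilon c_i\le3\epsilon c_i.$$
So $a_i\cdot a_j\le3\epsilon$.

*One word.* For $t$ drawn from $p_i$, let $\varphi=\sqrt{c_i}\,w_t\Pi e_t$. Its mean is $a_i$. For a unit vector $u$,
$$\mathbf E(u\cdot\varphi)^2=\sum_tr_i(t)\,(\Pi u)_t^2\le1.$$
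The bound on the eigenvalues of $G$ gives $|\Pi e_t|^2\le2\sum_ja_j(t)^2=2\sum_jr_j(t)p_j(t)$. Consequently
$$|\varphi|^2\le2c_i\sum_jr_j(t)^2/c_j\le2c_i.$$
We also have $\mathbf E|\varphi|^2=\sum_tr_i(t)|\Pi e_t|^2$. On $U_i$ we have $r_j(t)\le4\sqrt\epsilon$ for $j\ne i$, so these terms contribute at most $2+8\sqrt\epsilon\sum_jP_{ji}\le2+8\epsilon^{3/2}k$. The remaining terms have probability at most $\epsilon$ and contribute at most $2\epsilon c_i$. Altogether,
$$\mathbf E|\varphi|^2\le3+12\,\epsilon^{3/2}k.$$

*One document.* After scaling by $\sqrt{c_i}/\ell$, the image of a document on topic $i$ is $a_i+\nu$, where $\nu$ is the average of $\ell$ copies of $\varphi-a_i$. Put $L=\ln(3k/\xi)$ and $R=3+4\epsilon^{1/4}\sqrt k$, so that $|\varphi-a_i|\le R$. The assumption on $\ell$ and the inequality of arithmetic and geometric means give
$$\mathbf E|\nu|^2\le12\delta/C,\qquad L/\ell\le\delta^2/C,\qquad RL/\ell\le5\delta/C.$$
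Apply (5) to $\nu$ and to each scalar $a_j\cdot\nu$, noting that $\mathbf E|a_j\cdot\nu|\le\ell^{-1/2}$. If $C$ is large enough, then with probability at least $1-\xi$,
$$|\nu|^2\le\delta/100\qquad\text{and}\qquad|a_j\cdot\nu|\le\delta/100\quad\text{for all }j.$$

Retain these documents. Their scaled images have squared length at least $0.6$. Two of them from different topics have cosine at most $(3\epsilon+3\delta/100)/0.6<\delta$. Two from the same topic have cosine at least $1-|\nu-\nu'|^2/1.2>1-\delta$. □

The two theorems match when $\epsilon\le1/1600$, $6\epsilon\le\delta\le1/10$, $\xi\le\gamma\epsilon^{3/2}$, and $k$ is odd and at least $\epsilon^{-5/2}\ln^2(3k/\xi)$. In this range the length needed by the best LSI index on the worst model is $\Theta(\epsilon^{3/2}k/\delta)$.

### Weights based on frequency

The weights of Theorem 2 use the topics. If columns are not rescaled and the weight of a term depends only on its overall frequency, even very long documents may not suffice.

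Let $\epsilon$ be rational, and take $k=s+2$ equally likely topics. Two of them, $p_+$ and $p_-$, put mass $1-\epsilon$ on their primary sets $U_\pm$ and mass $\epsilon$ on a common set $U_*$. Each of the others puts mass $1-\epsilon$ on its own primary set and $\epsilon/2$ on each of $U_\pm$. Mass is uniform within each set. Each set has $n_0$ times as many terms as the total mass it receives, for a suitable large integer $n_0$.

All terms now have the same frequency, and hence the same weight. By (1), the rank-$k$ LSI space is the span of the topics. But
$$p_+\cdot p_-=\frac\epsilon{2n_0},\qquad|p_\pm|^2\le\frac\epsilon{2n_0}+\frac2{\epsilon sn_0}.$$
As $\ell\to\infty$, the cosine between documents on these two topics tends in probability to a value of at least $\epsilon^2s/(\epsilon^2s+4)$. For fixed $\epsilon$ this approaches $1$ as the number of topics grows. In particular, the constant in an $O(\epsilon)$ bound on the skew of unweighted LSI cannot be independent of the model.

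## 6 Conclusion and further work

The assumption of long documents in [13] conceals a linear dependence on the number of topics. Reweighting can bring the required length down to order $\epsilon^{3/2}k/\delta$ and, within the class studied here, no further. Proposition 1 shows that this cost comes from the subspace that LSI chooses, since another $k$-dimensional linear index avoids it.

Several questions remain. Our lower bound does not cover nonlinear functions of the counts, normalization of individual documents, topic weights more than a factor $k$ apart, or rescaling of the LSI coordinates by powers of the singular values. Does any of these remove the dependence on $k$? Theorem 2 is an existence result. Can its weights be computed directly from an unlabeled corpus, and can term weights alone attain the same length? Finally, Corollary 1 gives no bound on the corpus size at which the limiting behavior sets in.

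## 7 Appendix: Proofs of Lemmas

*Proof of Lemma 1.* We first show that each block has an eigenvalue gap that no weighting can close. This is a simple case of a phenomenon studied by Hopf [10].

Let $\bar c$ be the sum of the weights of the two narrow topics of block $j$. Admissibility gives $c_0/s\le3\bar c/2$. By (1), every entry of $B_j$ satisfies
$$\bar c\,(\epsilon/2h)^2\,w_tw_{t'}\le(B_j)_{tt'}\le4\bar c\,w_tw_{t'}.$$
Subtract from $B_j$ the rank-one matrix on the left. The result lies entrywise between $0$ and $(1-2g)B_j$, so its norm is at most $(1-2g)\|B_j\|$. Hence the second eigenvalue of $B_j$ is at most $(1-2g)\|B_j\|$. In a low block, all eigenvalues after the first therefore lie in $[0,1-g]$.

For a low block $j$, choose a retained document from each of its two narrow topics. Scale their weighted vectors $z,z'$ so that $u_j=\Pi z$ and $u'_j=\Pi z'$ are unit vectors. Both $y_j\cdot z$ and $y_j\cdot z'$ are positive, so for some $\alpha\in(0,1)$ the vector $\zeta=\alpha z-(1-\alpha)z'$ is orthogonal to $y_j$. Put
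$$f_j=\Pi\zeta=\alpha u_j-(1-\alpha)u_j'.$$
Since $u_j\cdot u_j'\le1/10$, we have $0.45\le|f_j|^2\le1$.

If $By=\lambda y$ with $\lambda\le1-g$, then $(N-\lambda)y=(a\cdot y)a$. Thus $\Pi y=(a\cdot y)(N-\lambda)^{-1}\Pi a$, where the inverse is taken on the range of $\Pi$. The vector $\zeta$ is a combination of fewer than $b$ such eigenvectors. Adding dummy poles at $0$ and passing to a common denominator, we obtain
$$f_j=q(N)\prod_{i=1}^b(N-\lambda_i)^{-1}\Pi a,$$
where $q$ is a polynomial of degree less than $b$ and all $\lambda_i$ lie in $[0,1-g]$.

Round each $1-\lambda_i$ down to an integer power of $1+1/(200b)$. On $[1,\infty)$ this multiplies the rational function by a factor between $1$ and $1.01$, so it moves $f_j$ by at most $0.01$. There are $O(\log^b(1/\epsilon))$ choices of rounded poles. For each choice the rounded vectors lie in one space of dimension at most $b$. It follows that all the $f_j$ are covered by $O(\log^b(1/\epsilon))$ balls of radius $0.02$.

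We claim that each ball contains $f_j$ for at most six blocks $j$. Let $f$ be the unit vector in the direction of one such $f_j$. Every $f_j$ in the ball has $f_j\cdot f\ge\sqrt{0.45}-0.04>0.6$. Hence either $u_j\cdot f>0.6$ or $u'_j\cdot(-f)>0.6$. Suppose that $J$ blocks satisfy the same alternative. The corresponding unit vectors come from different topics, so the squared length of their sum is at most $J+0.1J^2$. It is also at least $0.36J^2$. Thus $J\le3$, and the claim follows. ∎

*Proof of Lemma 2.* We use the rational approximation argument for matrices of low displacement rank (see [5]). Let $Y_0$ have as columns the $y_j$ of the high blocks, and let $\Sigma$ be the diagonal matrix of their eigenvalues. Put $X=(I-\Pi)Y_0$ and
$$K=(1+g/2)I-(I-\Pi)N,\qquad Q=\Sigma-(1+g/2)I.$$
The spectrum of $K$ lies in $[g/2,2]$, and $Q$ is positive definite. Since $NY_0=Y_0\Sigma+aa^TY_0$, the matrix $KX+XQ$ has rank at most one.

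For $u>0$ let $R_u(x)=(x-u)/(x+u)$, and define the linear map $\mathcal T_u(X')=R_u(K)X'R_u(Q)$. The identity
$$(K+u)X(Q+u)-(K-u)X(Q-u)=2u(KX+XQ)$$
shows that $X-\mathcal T_u(X)$ has rank at most one. The maps $\mathcal T_u$ do not increase rank. By telescoping, $X-\mathcal T_{u_1}\cdots\mathcal T_{u_d}(X)$ has rank at most $d$.

Let the $u_i$ run through the powers of $2$ in $[g/4,2]$, each repeated $\lceil\log_3\sqrt{8/\beta}\,\rceil$ times. Then $d=O(\log^2(1/\epsilon))$. We have $|R_u|\le1$ on the positive axis, and for each $x\in[g/2,2]$ one of these powers has $|R_u(x)|\le1/3$. Since $\|X\|\le1$,
$$\|\mathcal T_{u_1}\cdots\mathcal T_{u_d}(X)\|\le\sqrt{\beta/8}.$$
So $X$ has norm at most $\sqrt{\beta/8}$ on a subspace of codimension at most $d$. The image of this subspace under the isometry $Y_0$ is the required subspace of $H$. ∎

*Proof of Lemma 3.* Within the block, let $t$ maximize $y(\cdot)$ and let $t'$ maximize $\mu$. Then $y(t)^2\ge1/b$, and $\mu_{t'}$ is at least a fraction $1/b$ of the sum of $\mu$ over the block. If $\mu_t\ge\frac12\epsilon^{3/2}\mu_{t'}$, the term $t$ alone proves the lemma. Assume otherwise.

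Since $p_0(t)/p_0(t')\ge\epsilon/2$, we must have $\chi=w_{t'}^2/w_t^2>1$. Then
$$\frac{\epsilon^{3/2}}2>\frac{\mu_t}{\mu_{t'}}\ge\frac{p_0(t)}{\chi\,p_0(t')}\ge\frac\epsilon{2\chi}.$$
Hence $\chi>\epsilon^{-1/2}$ and $p_0(t)\le\chi\,p_0(t')$.

Let $\lambda$ be the largest eigenvalue of the block, and let $d_u=w_u^2\sum_ic_ip_i(u)/(\ell-1)$. At a term $u$ of positive weight, the eigenvector equation reads
$$(\lambda-d_u)\,y(u)=w_u\,q(u),$$
where $q$ is a positive combination of the two narrow topics of the block. In particular, $\lambda>d_u$ and $q(t')\ge(\epsilon/2)\,q(t)$. Now
$$d_t-d_{t'}=\frac{w_t^2}{\ell-1}\sum_ic_i\big(p_i(t)-\chi\,p_i(t')\big).$$
The summand of the broad topic is nonpositive, as is that of any narrow topic for which $t$ is not primary. If $t$ is primary for a narrow topic $i$, then $p_i(t)\ge1/(2h)$, and the contribution of that topic is at most
$$c_iw_t^2p_i(t)\le2h\,c_iw_t^2p_i(t)^2\le2h(\lambda-d_t).$$
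The last step uses $\lambda\ge B_{tt}$. In all cases $\lambda-d_{t'}\le(1+2h)(\lambda-d_t)\le b(\lambda-d_t)$. Therefore
$$y(t')^2\ge\chi\Big(\frac\epsilon{2b}\Big)^2y(t)^2\ge\frac{\epsilon^{3/2}}{4b^3},$$
and the term $t'$ alone proves the lemma. ∎

*Proof of Lemma 4.* The nonnegative matrix $P/(2\epsilon)$ has row sums at most $1/2$. Summing its geometric series gives a nonnegative solution of
$$u_j=\frac1{\sqrt\epsilon}\sum_iP_{ij}+\frac1{2\epsilon}\sum_iu_iP_{ij}.$$
Summing over $j$ gives $\sum_ju_j\le\sqrt\epsilon\,k+\frac12\sum_ju_j$, so $\sum_ju_j\le2\sqrt\epsilon\,k$. Put $c_j=1+u_j$. Since $2\epsilon\le\sqrt\epsilon$,
$$\sum_ic_iP_{ij}=\sum_iP_{ij}+\sum_iu_iP_{ij}\le\sqrt\epsilon\,u_j\le\sqrt\epsilon\,c_j.$$
Finally, $c_iP_{ij}=P_{ij}+u_iP_{ij}\le\epsilon+2\epsilon u_j\le2\epsilon c_j$. ∎
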